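\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rms}{\operatorname{rms}}

\title{Performance Limits of Wide Energy Harvesting Relay Networks with Finite Data and Energy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy harvesting sensors often deliver their data through other harvesting nodes, so a shortage at one relay costs throughput unless traffic is steered around it. We determine this cost for a symmetric layered network. Each node has a battery of size $M$ and two outgoing links with a strictly concave rate-power function $C$, and each relay has a data buffer of size $K=O(M)$. Nodes exchange data but no energy. Their replenishment processes are bounded, independent and of short memory, with mean $\mu$ and asymptotic variance $\sigma^2$. Let $S=2M+K/C'(\mu/2)$. For two hops and at least $S^2$ nodes per layer, we prove that as $M\to\infty$ the best causal scheme falls short of the unlimited-storage throughput by
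\[
(\kappa+o(1))\,|C''(\mu/2)|\,\sigma^4\,\frac{(\ln S)^2}{S^2}
\]
per source, where $\kappa=3\Gamma(1/3)^6/(2^{8/3}\pi^4)\approx1.79$. Knowing the entire future divides the leading term by exactly four. For any fixed number of hops, these expressions remain lower bounds and are attained within a factor of four. A single chain of relays, by contrast, loses $\Omega(1/S)$. The schemes are centralized, and the lower bounds hold for all schemes.
\end{abstract}

\section{Introduction}

A sensor that lives on harvested energy must absorb the fluctuations of its supply with finite storage. Srivastava and Koksal~\cite{SK} studied what this costs a single node with a battery of size $M$ and a data buffer of size $K$. Their threshold schemes come within $(\log M)^2/M^2$ of the best possible utility when the battery is the constraint. They come within $(\log K)^2/K^2$ when data arrive below capacity and the battery is much larger than the buffer. These schemes spend slightly more when the store is high and slightly less when it is low. By concavity, such a change costs only its square.

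A relay cannot act this way, because it can send only what it receives. In a chain of relays the loss is therefore at least of order $1/M$ when $K=O(M)$. A wide network has another option, which is to move traffic sideways from depleted relays to well-charged ones. A shortage that covers many neighboring relays requires a long diversion, and shortages of all widths are present at once.

In this paper, we find the \emph{basic limit} of this tradeoff for a symmetric layered network whose nodes harvest independently. The network operates at capacity, and the buffer size may be anywhere between zero and a constant multiple of the battery size. When the layers are wide enough, the optimal throughput gap is $\Theta((\log M)^2/M^2)$. For a single Brownian store the logarithm can be removed~\cite{LS}. In the wide network no scheme can remove it, even one that knows the future. For two hops we obtain the exact leading term, both for causal schemes and for clairvoyant ones. It shows that batteries and buffers matter only through the pooled size $2M+K/C'(\mu/2)$, and that perfect forecasts are worth exactly a doubling of all storage. The main tools are a \emph{multiscale decomposition} of the replenishment and \emph{martingale control}.

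Earlier work has treated several related problems. The scheme of~\cite{SK} builds on buffer control for lossy compression~\cite{TGT}. Shaviv and \"Ozg\"ur~\cite{SO} gave a single-node policy that is within a constant of optimal for every battery size. G\"und\"uz and Devillers~\cite{GD} studied offline scheduling for one source and one relay. For general networks, Gatzianas et al.~\cite{GGT} and Huang and Neely~\cite{HN} used backpressure methods, and the latter obtained an $O(1/M)$ gap. These network results do not give matching lower bounds.

Closest to our method is the work of Kanoria, Montanari, Tse and Zhang~\cite{KMTZ} on a line of batteries that exchange energy. They designed linear controllers mode by mode, and observed that storage makes a line behave like a plane. We use both ideas. Kanoria~\cite{Kan} used feedback on a tree of intervals for dynamic matching on the line, where a squared logarithm also appears. Such logarithms go back to planar matching~\cite{AKT}. Our problem has a hard constraint in one direction and an average cost in the other, as in Shor's matching theorem~\cite{Shor,Tal}, which is an order-of-magnitude result. An explicit constant is known for planar matching with quadratic cost~\cite{AST}, where the problem becomes linear. For a related nonlinear problem, Otto, Palmieri and Wagner~\cite{OPW} proved that a limiting constant exists. Here we solve a nonlinear problem explicitly, by choosing the gain at each scale from the storage already used at coarser scales. The resulting control problem is solved by separation of variables, as in the maximum-entropy martingale problem of~\cite{BB}.

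The paper is organized as follows. Section~\ref{sec:two} states the model, gives the optimal two-hop scheme and presents the lower bounds. Section~\ref{sec:many} treats more hops, and Section~\ref{sec:conc} concludes. Full proofs are in the appendices.

\section{Achieving Maximum Throughput Over Two Hops}\label{sec:two}

\subsection{System Model and Problem Statement}

There are $J\ge2$ layers of $n$ nodes each. Node $(j,i)$ lies in layer $j$ and column $i\in\mathbb Z/n\mathbb Z$. In slot $t$ it sends $x_{j,i}(t)\ge0$ bits to node $(j+1,i)$ and $x'_{j,i}(t)\ge0$ bits to node $(j+1,i+1)$. Layer $1$ consists of sources that always have data, and layer $J+1$ consists of sinks with no constraints.

The links are orthogonal, and energy $e$ carries $C(e)$ bits on a link. We assume that $C$ is strictly increasing, concave and three times continuously differentiable, with $C(0)=0$ and $C''(\mu/2)<0$. Here $\mu>0$ is the mean replenishment rate. Put $P=C^{-1}$ and
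\[
\lambda=C(\mu/2),\qquad p_1=P'(\lambda),\qquad p_2=P''(\lambda).
\]
Then $p_1=1/C'(\mu/2)$ and $p_2/p_1^3=|C''(\mu/2)|$.

Node $(j,i)$ harvests $r_{j,i}(t)$ in slot $t$. Its battery level $B_{j,i}\in[0,M]$ and, for $j\ge2$, its queue length $Q_{j,i}\in[0,K]$ obey
\begin{align}
B_{j,i}(t+1)&=B_{j,i}(t)+r_{j,i}-P(x_{j,i})-P(x'_{j,i})-w^B_{j,i},\label{eq:B}\\
Q_{j,i}(t+1)&=Q_{j,i}(t)+x_{j-1,i}+x'_{j-1,i-1}\notag\\
&\qquad-x_{j,i}-x'_{j,i}-w^Q_{j,i}.\label{eq:Q}
\end{align}
The terms $w^B,w^Q\ge0$ are wasted energy and lost data. Energy and data may be used in the slot in which they arrive, so $K=0$ is allowed.

The replenishment processes are bounded, nonnegative and independent across nodes. We assume that there are constants $\sigma>0$ and $A_0$ with the following property. For every node and all $t\ge0$, $T\ge1$, conditionally on the history before slot $t$, the sum $\Xi=\sum_{s=t}^{t+T-1}(r(s)-\mu)$ satisfies
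\begin{equation}\label{eq:R}
\begin{gathered}
\Pb(|\Xi|>y\sqrt T)\le A_0e^{-y^2/A_0}\quad(y>0),\\
\sup_y\big|\Pb(\Xi\le y\sigma\sqrt T)-\Phi(y)\big|\le A_0/\sqrt T,
\end{gathered}
\end{equation}
where $\Phi$ is the standard normal distribution function.\footnote{This holds for nonconstant bounded i.i.d.\ processes. It also holds for functions of an observed, finite, irreducible, aperiodic Markov chain with positive asymptotic variance, by Azuma's inequality and the Berry--Esseen theorem for chains~\cite{Nag}. A deterministic periodic term of mean zero may be added.}

A \emph{causal} scheme bases its decisions in slot $t$ on the history of the whole network up to and including that slot. A \emph{clairvoyant} scheme may also use the future. Both may randomize. We write $\av{\cdot}$ for the expectation averaged over the columns and the first $T$ slots. The objective is to maximize the throughput per source,
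\[
\liminf_{T\to\infty}\av{x_J+x'_J}.
\]
The \emph{gap} of a scheme is $2\lambda$ minus its throughput. The next lemma shows that the gap is nonnegative and bounds every form of waste. Let
\[
D(x)=P(x)-P(\lambda)-p_1(x-\lambda)\ge0,
\]
and let $D_{j,i}=D(x_{j,i})+D(x'_{j,i})$.

\begin{lemma}\label{lem:budget}
A scheme with gap $\Delta$ satisfies, in each layer,
\[
\limsup_{T\to\infty}\av{D_j+w^B_j}\le p_1\Delta,\qquad
\limsup_{T\to\infty}\av{w^Q_j}\le\Delta .
\]
\end{lemma}

We use a parameter $\vartheta$ to treat both classes of schemes together, with $\vartheta=1$ for causal schemes and $\vartheta=\frac12$ for clairvoyant ones. Let $\Delta_\vartheta$ be the infimum of the gap over the class. Define
\[
S=2M+p_1K,\qquad
G(s)=\kappa\,|C''(\mu/2)|\,\sigma^4\frac{(\ln s)^2}{s^2},
\]
where, with $\mathrm B$ the beta function,
\[
v_0=\frac{\mathrm B(\frac16,\frac12)^2}{12}\approx4.42,\qquad
\kappa=\frac{4v_0}{\pi^2}=\frac{3\,\Gamma(1/3)^6}{2^{8/3}\pi^4}.
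\]
All theorems concern the limit $M\to\infty$, with $J$, $C$ and the replenishment statistics fixed. They hold uniformly over $0\le K\le A_0M$ and over the stated range of $n$.

\subsection{An Asymptotically Optimal Energy Management Scheme}

\begin{theorem}\label{th:ach}
If $J=2$ and $n\ge S^2$, then
\[
\Delta_\vartheta\le(1+o(1))\,\vartheta^2G(S).
\]
\end{theorem}

We sketch the construction here and prove the theorem in Appendix~\ref{app:ach}. Consider the combined level
\begin{equation}\label{eq:Y}
Y_i=B_{1,i}-B_{2,i}+p_1Q_{2,i},
\end{equation}
which lies in an interval of length $S$. By (\ref{eq:B}) and (\ref{eq:Q}), its increment in a slot is
\begin{equation}\label{eq:dY}
r_{1,i}-r_{2,i}+p_1(x'_{1,i-1}-x'_{1,i})-u_i,
\end{equation}
where $u=(D_1+w^B_1)-(D_2+w^B_2)+p_1w^Q_2$. Lemma~\ref{lem:budget} shows that $u$ must be small. The levels $Y_i$ can therefore be controlled only by the sideways flows $x'_{1,i}-\lambda$, whose cost is quadratic.

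Rescale the interval to $[-1,1]$ and the noise to unit variance. Cut the columns into segments of $L=m^N$ nodes, with $L$ slightly below $S$, and split each segment recursively into $m$ parts. Each block evens out the energy of its $m$ children. If it lets their levels differ from its own with variance $g^2$, the mean square flow it needs is about $(\vartheta\ln m/2\pi)^2g^{-2}$.

Along the chain of blocks that contain a node, the levels form a martingale, and this martingale must stay in $[-1,1]$. Let $V(a,b)$ be the least expected sum of $g^{-2}$ when $a$ levels remain and the current value is $b$. Dynamic programming suggests
\[
\partial_aV=\min_g\big(\tfrac12g^2\partial_b^2V+g^{-2}\big).
\]
The solution is $V=a^2v(b)$, where
\begin{equation}\label{eq:ode}
v''=2v^2\ \text{ on }(-1,1),\qquad v(\pm1)=\infty .
\end{equation}
This is a Weierstrass elliptic function, and $v(0)=v_0$. The scheme thus gives a block the variance $g^2\approx1/(a\,v(b))$. It works harder inside regions that are already close to empty or full.

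\begin{example}[Gaussian links]
Take $C(e)=\log_2(1+\gamma e)$. One bit of relay buffer is then worth $p_1=(\ln2)(1+\gamma\mu/2)/\gamma$ units of energy, and
\[
G(S)=\frac{\kappa}{\ln2}\Big(\frac{\gamma\,\sigma^2\ln S}{(1+\gamma\mu/2)\,S}\Big)^2
\]
bits per slot and source.
\end{example}

\subsection{Basic Limits of Energy Management Schemes}

The next theorem shows that neither the logarithm nor the constant can be improved.

\begin{theorem}\label{th:conv}
If $J\ge2$ and $n\ge S$, then
\[
\Delta_\vartheta\ge(1-o(1))\,\vartheta^2G(S).
\]
\end{theorem}

The proof, in Appendix~\ref{app:conv}, turns the scheme of Theorem~\ref{th:ach} into a random price for stored energy at each node. Evaluating (\ref{eq:dY}) at these prices bounds the flows of any other scheme from below.

\begin{corollary}
If $J=2$ and $n\ge S^2$, the optimal causal gap is asymptotic to $G(S)$, and the optimal clairvoyant gap is asymptotic to $G(S)/4$.
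\end{corollary}

Width is essential for this result.

\begin{theorem}\label{th:narrow}
If $J\ge2$ and $n\le S$, then $\Delta_\vartheta=\Omega(1/(nS))$.
\end{theorem}

The proof is in Appendix~\ref{app:basic}. A single chain therefore loses $\Omega(1/S)$. A gap of order $G(S)$ requires a width of at least order $S/(\ln S)^2$.

\section{Achieving Maximum Throughput Over Many Hops}\label{sec:many}

With more than two hops, the battery of an inner relay appears in the combined levels of two different hops. It is also no longer enough to let each node pay for its diversions by sending less, since these losses would add up along the route. The next theorem shows that they can be aligned across layers.

\begin{theorem}\label{th:many}
For every fixed $J\ge2$ and $n\ge S^2$,
\[
(1-o(1))\,\vartheta^2G(S)\le\Delta_\vartheta\le(1+o(1))\,\vartheta^2G(S-M).
\]
\end{theorem}

The lower bound is Theorem~\ref{th:conv}, and the upper bound is proved in Appendix~\ref{app:ach}. Since $G(S-M)\le4G(S)$, the gap is $\Theta((\ln M)^2/M^2)$, and its leading constant stays bounded as the number of hops grows.

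\section{Conclusions}\label{sec:conc}

We determined the throughput that a wide, symmetric, two-hop harvesting network loses to finite storage, with and without knowledge of the future. For more hops we determined it within a factor of four. The results are asymptotic, and the error terms in our proofs decay slowly, so we make no claim about accuracy at practical sizes. The exact constant for three or more hops remains open. It is also open whether a scheme that uses only neighboring battery levels can attain the same order.

\appendices

\section{Proofs of Lemma~\ref{lem:budget} and Theorem~\ref{th:narrow}}\label{app:basic}

In the appendices, $A$ and $A_q$ denote constants that may change from line to line. They may depend on the model and on a small fixed parameter $\epsilon$, unless they are called absolute.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:budget}]
Let $d_j=x_j+x'_j-2\lambda$. A node spends the energy $\mu+p_1d_j+D_j$. Averaging (\ref{eq:B}) and (\ref{eq:Q}) gives, as $T\to\infty$,
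\begin{gather*}
p_1\av{d_j}+\av{D_j+w^B_j}\to0,\\
\av{d_{j-1}}-\av{d_j}-\av{w^Q_j}\to0 .
\end{gather*}
Since $\liminf\av{d_J}=-\Delta$, every $\av{d_j}$ lies in $[-\Delta-o(1),o(1)]$. Both claims follow.
\end{IEEEproof}

Divide time into frames of $T_0\ge2$ slots, where frame $l$ is $[lT_0,(l+1)T_0)$. Let $\Xi_{j,i}(l)$ be the sum of $r_{j,i}-\mu$ over frame $l$.

\begin{lemma}\label{lem:couple}
With auxiliary randomness, one can construct independent Brownian motions $W_{j,i}$ of variance rate $\sigma^2$ with two properties. First, the path of $W$ in a frame is known at the end of that frame, and is independent of everything known at its start. Second, the increment of $W_{j,i}$ over frame $l$ differs from $\Xi_{j,i}(l)$ by at most $A\sqrt{\ln T_0}$ in $L^1$.
\end{lemma}

\begin{IEEEproof}
Given the past, map each $\Xi_{j,i}(l)$ to an $N(0,\sigma^2T_0)$ variable by the randomized quantile transform. Fill in the frame with an independent Brownian bridge. The $L^1$ distance is the integral of the absolute difference of the two distribution functions. By (\ref{eq:R}), it is at most
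\[
A\sqrt{T_0}\int\min\{T_0^{-1/2},e^{-y^2/A}\}\,dy\le A\sqrt{\ln T_0}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:narrow}]
Take $T_0=\lceil A_1nS^2\rceil$ and sum (\ref{eq:dY}) over a frame and all columns. The flows cancel, and $\sum_iY_i$ changes by at most $nS$. By Lemma~\ref{lem:couple}, the noise term is within $An\sqrt{\ln T_0}$ in $L^1$ of an $N(0,2nT_0\sigma^2)$ variable. For a large constant $A_1$ and large $M$, its mean absolute value exceeds $2nS$. Hence $\liminf\av{|u|}\ge S/T_0$. Lemma~\ref{lem:budget} gives $\limsup\av{|u|}\le3p_1\Delta$.
\end{IEEEproof}

\section{A Line of Brownian Stores}\label{app:line}

Fix $\epsilon\in(0,1/20)$ and $\vartheta$. Let $N\to\infty$, let $m$ be an integer with $N^4\le m\le N^5$, and put
\[
L=m^N,\qquad \Lambda=\vartheta\sqrt{v_0}\,\frac{\ln L}{2\pi}.
\]
Let $W_1,\dots,W_L$ be independent standard Brownian motions on $\mathbb R$. A bar denotes the average over the $L$ nodes. We write $\rms(F)=(\overline{F^2})^{1/2}$ and $\nabla F_i=F_{i+1}-F_i$. In this appendix, $\E$ and $\|\cdot\|_q$ also average over a uniformly chosen node, and $\av{\cdot}$ further averages over $t\in[0,T]$.

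\begin{lemma}\label{lem:up}
There are stationary processes $X,F$, adapted to $W$ if $\vartheta=1$, with $\overline X=0$, $F_0=F_L=0$ and
\[
dX_i=d(W_i-\overline W)+(F_{i-1}-F_i)\,dt,
\]
such that, for every $q<\infty$:
\begin{enumerate}
\item[(a)] $\Pb(|X_i|>1+\epsilon)\le2e^{-\epsilon^2N^3/2}$ and $\|X\|_q\le A_q$;
\item[(b)] $\|F\|_q\le A_q\ln L$ and $\|\nabla F\|_2^2\le A\ln L$;
\item[(c)] $\|(\rms(F)-(1+\epsilon)\Lambda)^+\|_2=o(\ln L)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:low}
Suppose that, for $t\ge0$ and $1\le i\le L$,
\[
dX_i=dW_i+(F_{i-1}-F_i-u_i)\,dt,
\]
with $F$ bounded and $\sup_t\|(|X(t)|-1)^+\|_2=o(1)$. Suppose that $\av{|u|}\le L^{-1-\epsilon}$ and $\av{u^2}\le L^4$ for all large $T$. If $\vartheta=1$, suppose also that $X$ is adapted to a filtration in which $W$ is a Brownian motion. Then, with an absolute constant $A$,
\[
\liminf_{T\to\infty}\av{F^2}\ge(1-A\epsilon-o(1))\Lambda^2 .
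\]
\end{lemma}

Both proofs use the same construction.

\subsection{The Construction}

Let $v$ be the even solution of $v''=2v^2$ with $v(0)=v_0$. Then $(v')^2=\frac43(v^3-v_0^3)$. The distance from $b\ge0$ to the point where $v$ blows up is
\[
\tfrac{\sqrt3}2\int_{v(b)}^\infty(s^3-v_0^3)^{-1/2}ds .
\]
At $b=0$ this equals $\mathrm B(\frac16,\frac12)/\sqrt{12v_0}=1$, so $v$ solves (\ref{eq:ode}). With $\rho=v^{-1/2}$, the same formulas give
\begin{equation}\label{eq:v}
\begin{gathered}
|\rho'|\le1/\sqrt3,\qquad \sqrt3\,\rho(b)\le1-|b|\le\sqrt{v_0}\,\rho(b),\\
|v^{(r)}|\le A_r\,v^{1+r/2},
\end{gathered}
\end{equation}
with absolute constants $A_r$.

A \emph{block} of level $k$ is one of the $m^k$ consecutive intervals of $\ell_k=m^{N-k}$ nodes. For a block $I$ of level $k<N$ and $1\le\nu<m$, let $\chi_{I\nu}$ equal $\sqrt2\cos(\pi\nu(c-\frac12)/m)$ on the $c$th child of $I$, and $0$ outside $I$. These functions and the constant function form an orthogonal basis of $\mathbb R^L$. Thus
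\[
W_{I\nu}=\ell_k^{-1/2}\sum_i\chi_{I\nu}(i)W_i
\]
are independent standard Brownian motions, and
\[
W-\overline W=\sum_Iw_I,\qquad w_I=\ell_k^{-1/2}\sum_\nu W_{I\nu}\chi_{I\nu}.
\]
Put
\[
h_\nu=\frac1{2m\sin(\pi\nu/2m)},\qquad H=\sum_\nu h_\nu=\frac{\ln m}\pi+O(1).
\]
Note that
\begin{equation}\label{eq:Lam}
\tfrac14\vartheta^2H^2N^2v_0=(1+o(1))\Lambda^2 .
\end{equation}
Let $a_k=(1+\epsilon)N-k$ and $\delta_k=\ell_k/m^2$. Let $\mathcal M_k$ denote the time average over $[t-\delta_k,t]$. Let $\mathcal A_k$ be generated by the entire paths of the $W_{I\nu}$ of levels below $k$.

We define $b_k(i,t)$ recursively, starting from $b_0=0$. It will be $\mathcal A_k$-measurable and constant on each block of level $k$. For such a block $I$, set
\[
g_I=a_k^{-1/2}\rho\big(b_{(k-2)^+}\big),\qquad
\alpha_{I\nu}=\frac{H}{2\ell_kh_\nu g_I^2}.
\]
Dropping the subscripts $I\nu$, define
\begin{align*}
z^+(t)&=\int_{-\infty}^te^{-\vartheta\int_s^t\alpha}\sqrt{2\vartheta\alpha(s)}\,dW(s),\\
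z^-(t)&=\int_t^\infty e^{-\vartheta\int_t^s\alpha}\sqrt{2\vartheta\alpha(s)}\,dW(s).
\end{align*}
If $\vartheta=1$, let $z=z^*=z^+$. If $\vartheta=\frac12$, let $z=(z^+-z^-)/\sqrt2$ and $z^*=(z^++z^-)/\sqrt2$. In both cases,
\begin{equation}\label{eq:z}
\begin{aligned}
dz&=-\vartheta\alpha z^*\,dt+\sqrt{2\alpha}\,dW,\\
dz^*&=-\vartheta\alpha z\,dt+(2\vartheta-1)\sqrt{2\alpha}\,dW .
\end{aligned}
\end{equation}
Given $\mathcal A_k$, the processes with different indices $(I,\nu)$ of level $k$ are independent centered Gaussian processes. Each $z(t)$ and each $z^*(t)$ is standard normal. Finally, put
\begin{gather*}
z_I=\sum_\nu\sqrt{h_\nu/H}\,z_{I\nu}\chi_{I\nu},\\
\hat z_I=z_I\,\mathbf 1\{\max_i|z_I(i)|\le N^{1/4}\},\qquad
\zeta_I=\mathcal M_k\hat z_I,\\
b_{k+1}=b_k+g_I\zeta_I\quad\text{on }I .
\end{gather*}
We write $g_k,z_k,\zeta_k$ for the values belonging to the level-$k$ block that contains a given node. All these processes are stationary, and they are adapted if $\vartheta=1$.

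Each $z_I(i)$ has conditional variance at most $2$, so truncation occurs with conditional probability at most $2me^{-\sqrt N/4}$. The conditional $L^q$ norms of $z_I-\hat z_I$ are therefore smaller than any power of $1/N$.

\begin{lemma}\label{lem:path}
Let $\eta=N^{1/4}/\sqrt{\epsilon N}$. For large $N$, on every sample path,
\[
|b_k|<1,\quad |b_{k+1}-b_k|\le2\eta\rho(b_k),\quad |\dot g_k|\le\frac{g_k}{m\ell_k}.
\]
Hence $v$ varies by a factor $1+O(\eta)$ between $b_k$ and $b_{k+1}$, and $g_k^{-2}=(1+O(\eta))\,a_kv(b_k)$.
\end{lemma}

\begin{IEEEproof}
We use induction, adding the claim $|\dot b_k|\le\rho(b_k)/\delta_{k-1}$. The bounds on the earlier increments and (\ref{eq:v}) give $\rho(b_{(k-2)^+})\le2\rho(b_k)$. So
\[
|g_k\zeta_k|\le2\eta\rho(b_k)<1-|b_k|.
\]
For $k\le2$, $g_k$ is constant. For $k\ge3$,
\[
|\dot g_k|\le a_k^{-1/2}|\dot b_{k-2}|\le g_k/\delta_{k-3}=g_k/(m\ell_k).
\]
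Since $|\dot\zeta_k|\le2N^{1/4}/\delta_k$, we get
\[
|\dot b_{k+1}|\le\rho(b_k)\,(1/m+6\eta)/\delta_k\le\rho(b_{k+1})/\delta_k .
\]
\end{IEEEproof}

In particular, each $\alpha_{I\nu}$ lies between positive constants that depend on $N$ and $m$, so the integrals above exist.

Let $\mathcal H_k$ be generated by $\mathcal A_k$ and the level-$k$ block that contains the random node. Let $\E_k$ denote the corresponding conditional expectation.

\begin{lemma}\label{lem:mart}
At any fixed time, uniformly in $k$,
\begin{equation}\label{eq:mom}
\|v(b_k)\|_q\le A_q,\qquad \E[a_kv(b_k)]=(1+\epsilon+o(1))Nv_0 .
\end{equation}
For $k\ge1$, these bounds also hold conditionally on $\mathcal H_1$, uniformly in the conditioning. Moreover, $\Pi_0=\sum_{k<N}g_k^{-3}z_k$ satisfies $\|\Pi_0\|_2=O(N^2)$ and
\begin{equation}\label{eq:Pi}
\E|\Pi_0|\le(1+A\epsilon+o(1))N^2v_0
\end{equation}
with an absolute constant $A$.
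\end{lemma}

\begin{IEEEproof}
In this proof, $v$ and $v'$ without an argument are evaluated at $b_k$, and $y_k=g_k\zeta_k$. By symmetry, $\E_k\zeta_k=\E_kz_k=0$. Averaging over the children gives $\E_kz_k^2=1$. All conditional moments of $\zeta_k$ are bounded.

Since $h_\nu\ge1/(2m)$, on the averaging window we have $\alpha_{I\nu}\delta_k\le AHNv/m=o(1)v$. The mean square increment of $z_{I\nu}$ over the window is at most a constant times this bound. Therefore
\begin{equation}\label{eq:var}
\E_k(\zeta_k-z_k)^2=o(1)v,\qquad \E_k[a_kv\,y_k^2]=1+o(1)v .
\end{equation}

Taylor's formula, (\ref{eq:v}) and Lemma~\ref{lem:path} give
\[
\E_kv(b_{k+1})^q\le(1+A_q/a_k)\,v^q .
\]
As $a_k\ge\epsilon N$, this proves the moment bound. Expanding one order further, with $v''=2v^2$ and (\ref{eq:var}), gives
\[
\E_k[a_{k+1}v(b_{k+1})]=a_kv+o(1)v^2 .
\]
Summing over $k$ proves (\ref{eq:mom}). The same argument may be started at level $1$, because $|b_1|\le2\eta$ on every path.

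Now let $U_k=\frac12a_k^2v'(b_k)$, so that $U_0=0$. Since $v'''=4vv'$,
\begin{align*}
U_{k+1}-U_k={}&a_k^2v^2y_k+a_kv'\,(a_kv\,y_k^2-1)\\
&+O\big(N^{1/2}v^{3/2}(1+|\zeta_k|^3)\big).
\end{align*}
We bound the sum of each term in $L^2$.
\begin{itemize}
\item By (\ref{eq:var}), the first term differs from $g_k^{-3}z_k$ by a martingale difference of norm $o(N^{3/2})$. These differences sum to $o(N^2)$.
\item The second term has norm $O(N)$, and its conditional mean has norm $o(N)$. Its sum is $o(N^2)$.
\item The remainders sum to $O(N^{3/2})$.
\end{itemize}
Thus $\|U_N-\Pi_0\|_2=o(N^2)$. Orthogonality of martingale differences gives $\|\Pi_0\|_2=O(N^2)$ and
\[
\E[\Pi_0b_N]=\sum_k\E[g_k^{-2}z_k\zeta_k]=(1+\epsilon+o(1))N^2v_0 .
\]
Finally, $v'(b)$ has the sign of $b$, so
\[
|U_N|=U_Nb_N+(1-|b_N|)|U_N| .
\]
By (\ref{eq:v}), the last term is at most an absolute constant times $a_N^2v(b_N)$. Since $a_N=\epsilon N$, (\ref{eq:mom}) gives (\ref{eq:Pi}).
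\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:up}}

Define
\[
X=b_N+\sum_I(w_I-\mathcal M_kw_I),
\]
where $k$ is the level of $I$. At each node the sum is centered Gaussian, with variance at most $\sum_k\delta_k/\ell_{k+1}=N/m\le N^{-3}$. Since $|b_N|<1$, this proves (a).

We have $dX=d(W-\overline W)-\sum_IR_I\,dt$, where
\[
R_I=\frac d{dt}\big(\mathcal M_kw_I-g_I\zeta_I\big).
\]
Each $R_I$ sums to zero over $I$. So $F_i=\sum_I\sum_{i'\le i}R_I(i')$ satisfies the required equation, and only blocks that contain $i$ contribute to it.

By (\ref{eq:z}) and the choice of $\alpha$,
\[
dw_I=g_I\,dz_I+\tilde R_I\,dt,\qquad
\tilde R_I=\vartheta\sum_\nu\frac{\sqrt{H/h_\nu}}{2\ell_kg_I}\,z^*_{I\nu}\chi_{I\nu}.
\]
Write $\check z=z_I-\hat z_I$ and $t'=t-\delta_k$. Integration by parts gives
\begin{align*}
R_I-\mathcal M_k\tilde R_I={}&\frac{g_I(t)}{\delta_k}\big(\check z(t)-\check z(t')\big)-\dot g_I\zeta_I\\
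&-\frac1{\delta_k}\int_{t'}^t\dot g_I(s)\big(z_I(s)-z_I(t')\big)\,ds .
\end{align*}
By Lemma~\ref{lem:path} and the truncation estimate, this has $L^q$ norm at most $A_q/(m\ell_k)$ at each node. These terms contribute $O(N/m)$ to $F$ in $L^q$, and we may ignore them.

Let $F^{(k)}$ be the flow generated by the terms $\mathcal M_k\tilde R_I$ of level $k$. Given $\mathcal A_k$, it is centered Gaussian, so the $F^{(k)}$ are martingale differences.

The partial sums of $\chi_{I\nu}$ equal $\sqrt2\,\ell_kh_\nu\sin(\pi\nu c/m)$ at the end of the $c$th child, and are linear in between. By convexity, their mean square over $I$ is at most $\ell_k^2h_\nu^2$. Jensen's inequality for $\mathcal M_k$ then gives
\begin{equation}\label{eq:Fk}
\E_k\big(F^{(k)}\big)^2\le\tfrac14\vartheta^2H^2\,\mathcal M_kg_k^{-2}.
\end{equation}
At each node the conditional variance is at most twice this bound. Burkholder's inequality and (\ref{eq:mom}) give $\|F\|_q\le A_qHN$. Similarly, the mean square of $\mathcal M_k\tilde R_I$ is at most $AHN/\ell_{k+1}^2$. Summing over $k$ gives $\|\nabla F\|_2^2\le AHN$. This proves (b).

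For (c), note first that $\|F^{(0)}\|_2=O(H\sqrt N)=o(\ln L)$. Let $F'=\sum_{k\ge1}F^{(k)}$. By (\ref{eq:Fk}), (\ref{eq:mom}) and (\ref{eq:Lam}),
\[
\E\big[\overline{F'^2}\,\big|\,\mathcal A_1\big]\le(1+\epsilon+o(1))\Lambda^2 .
\]
Given $\mathcal A_1$, the restrictions of $F'$ to the $m$ blocks of level $1$ are independent. The expected conditional variance of $\overline{F'^2}$ is therefore at most $\|F'\|_4^4/m=o(\ln^4L)$. This proves (c).\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:low}}

If necessary, extend $W$ to negative times by independent Brownian motions known at time $0$.

We first smooth the basis functions. Give the nodes of a level-$k$ block $I$ the coordinates $\xi=0,1/\ell_k,\dots,1-1/\ell_k$. Put
\[
\tilde\chi_{I\nu}=\sqrt2\cos(\pi\nu\xi)\min\{1,\nu\xi,\nu(1-\xi)\}
\]
on $I$, and $0$ elsewhere. Let $\varepsilon_\nu=\nu^{-1/2}+\nu/m$, so that $\sum_\nu h_\nu\varepsilon_\nu=O(1)$. The cutoff affects a fraction $O(1/\nu)$ of the block, and the cosine varies by $O(\nu/m)$ on each child. Hence, on average over $I$,
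\begin{equation}\label{eq:taper}
(\tilde\chi_{I\nu}-\chi_{I\nu})^2\le A\varepsilon_\nu^2,\qquad
\ell_k^2h_\nu^2(\nabla\tilde\chi_{I\nu})^2\le1+A\varepsilon_\nu .
\end{equation}
For the second bound, apply Jensen's inequality to the derivative in $\xi$, whose square has integral $\pi^2\nu^2+O(\nu)$.

Define the price
\[
\phi=\vartheta\sum_{I,\nu}\frac{\ell_kh_\nu^{3/2}H^{1/2}}{2g_I}\,z^*_{I\nu}\,\tilde\chi_{I\nu}.
\]
It vanishes at nodes $1$ and $L+1$. At a fixed time its terms are orthogonal, because each is centered given the coarser levels and the other terms of its level. We need four estimates.

\emph{1) Size.} By (\ref{eq:mom}), $\|\phi\|_q\le A_qL\ln L$. H\"older's inequality gives
\[
\av{|u\phi|}\le\av{|u|}^{1-2/q}\av{u^2}^{1/q}\|\phi\|_q ,
\]
which is $o(1)$ when $q$ is a large constant.

\emph{2) Gradient.} By (\ref{eq:taper}), (\ref{eq:mom}) and (\ref{eq:Lam}),
\[
\|\nabla\phi\|_2^2\le\tfrac14\vartheta^2H(H+A)\sum_k\E g_k^{-2}=(1+\epsilon+o(1))\Lambda^2 .
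\]

\emph{3) Drift.} By (\ref{eq:z}), $\phi$ has a drift $-\Pi$, and it has no martingale part if $\vartheta=\frac12$. Apart from the terms containing $\dot g$,
\[
\Pi=\tfrac14\vartheta^2H^2\sum_{I,\nu}g_I^{-3}\sqrt{h_\nu/H}\,z_{I\nu}\tilde\chi_{I\nu}.
\]
The terms containing $\dot g$ have total $L^2$ norm $O(N\sqrt{HN}/m)$, by Lemma~\ref{lem:path}. By orthogonality and (\ref{eq:taper}), replacing $\tilde\chi$ with $\chi$ changes $\Pi$ by $O(H^{3/2}N^2)=o(\Lambda^2)$ in $L^2$. After this replacement we have $\frac14\vartheta^2H^2\Pi_0$. Lemma~\ref{lem:mart} and the hypothesis on $X$ now give
\[
\av{|X\Pi|}\le(1+A\epsilon+o(1))\Lambda^2
\]
with an absolute constant $A$.

\emph{4) Correlation with the noise.} If $\vartheta=1$, let $\Upsilon$ be the mean rate per node of the quadratic covariation of $\phi$ and $W$. If $\vartheta=\frac12$, let $\Upsilon$ be the mean rate per node of the pathwise integral $\int\phi\,dW$.

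In both cases, the rate for the pair $z^*_{I\nu}$, $W_{I\nu}$ is $\vartheta\sqrt{2\alpha_{I\nu}}$. For $\vartheta=1$ this is read from (\ref{eq:z}). For $\vartheta=\frac12$, condition on $\mathcal A_k$. Then $z^*$ is a Wiener integral with a continuous kernel, whose value on the diagonal is $\sqrt{\alpha/2}$.

The other components of $W$ contribute nothing. For $\vartheta=1$ they have zero covariation with $z^*_{I\nu}$. For $\vartheta=\frac12$, the process $z^*_{I\nu}$ is centered given all of them. The average of $\tilde\chi_{I\nu}\chi_{I\nu}$ over $I$ is $1+O(\varepsilon_\nu)$, so
\[
\Upsilon=\vartheta^2\sum_{k,\nu}\frac{h_\nu H}2(1+O(\varepsilon_\nu))\,\E g_k^{-2}
=2(1+\epsilon+o(1))\Lambda^2 .
\]

Now differentiate $\overline{X\phi}$. If $\vartheta=1$, use It\^o's formula; the stochastic integrals have mean zero because $X$ and $\phi$ are adapted. If $\vartheta=\frac12$, integrate by parts pathwise. Summing by parts over the nodes, we obtain in both cases
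\[
\Upsilon+\av{F\nabla\phi}-\av{u\phi}-\av{X\Pi}\to0\qquad(T\to\infty).
\]
Since $F^2\ge-2F\nabla\phi-(\nabla\phi)^2$, the four estimates give
\[
\liminf\av{F^2}\ge\big(4(1+\epsilon)-2(1+A\epsilon)-(1+\epsilon)-o(1)\big)\Lambda^2 .
\]
This is the claim.\hfill$\blacksquare$

\section{Proof of Theorems~\ref{th:ach} and~\ref{th:many}}\label{app:ach}

Let $\tau=\ln S$ and $T_0=\lceil S^2\tau^{-5/4}\rceil$, and take $W$ from Lemma~\ref{lem:couple}. The controller simulates $W$ at negative times. We call a quantity \emph{negligible} if its mean absolute value per node and slot is $o(\tau^2/S^2)$. Put $S'=S$ for Theorem~\ref{th:ach} and $S'=S-M$ for Theorem~\ref{th:many}.

\emph{Step 1: Segments.} Given a large number $L^*$, let $N$ be the largest integer with $N^{4N}\le L^*$, and let $m=\lfloor(L^*)^{1/N}\rfloor$. Then $N^4\le m<m+1\le N^5$, and both $m^N$ and $(m+1)^N$ are $(1+o(1))L^*$.

Take $L^*=S\tau^{-3/2}$. These two lengths are coprime and their product is below $S^2$. The $n$ columns can therefore be cut into segments of these two lengths. We treat each segment separately. Let $L$ be its length, let bars denote averages over it, and put $W_j^\circ=W_j-\overline{W_j}$.

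\emph{Step 2: A plan in continuous time.} By Brownian scaling, Lemma~\ref{lem:up} applies to a noise $W$ of variance rate $s^2$ and a half-width $b$. The levels are multiplied by $b$ and the flows by $s^2/b$. We write $X[W,b]$ for the resulting level process with half-width $(1-5\epsilon)b$.

We construct $\mathbf B_j$, $\mathbf Q_j$ and $\mathbf F_j$ such that, for $j<J$,
\begin{multline}\label{eq:plan}
d(\mathbf B_j-\mathbf B_{j+1}+\mathbf Q_{j+1})_i\\
=d(W^\circ_j-W^\circ_{j+1})_i+(\mathbf F_{j,i-1}-\mathbf F_{j,i})\,dt .
\end{multline}
For Theorem~\ref{th:ach}, let $X=X[W_1-W_2,S/2]$, with flow $\mathbf F_1$. Put $\mathbf B_1=-\mathbf B_2=MX/S$ and $\mathbf Q_2=p_1KX/S$.

For Theorem~\ref{th:many}, let $\theta=M/S'$ and
\begin{align*}
\mathbf B_j&=X[\theta W_j,\,M/2],\\
\mathbf Q_{j+1}&=X[(1-\theta)(W_j-W_{j+1}),\,p_1K/2],
\end{align*}
with $\mathbf Q=0$ if $K=0$. Let $\mathbf F_j$ be the flow of $\mathbf B_j$, minus that of $\mathbf B_{j+1}$, plus that of $\mathbf Q_{j+1}$. Without the factor $1-5\epsilon$, the three ratios $s^2/b$ sum to
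\[
4\sigma^2\Big(\frac{\theta^2}M+\frac{(1-\theta)^2}{p_1K}\Big)=\frac{4\sigma^2}{S'} .
\]

In both cases, Lemma~\ref{lem:up}(c) and the triangle inequality give
\begin{equation}\label{eq:rms}
\big\|(\rms(\mathbf F_j)-(1+8\epsilon)\Omega_0)^+\big\|_2=o(\tau/S),
\end{equation}
where $\Omega_0=2\sigma^2\vartheta\sqrt{v_0}\,\tau/(\pi S')$. By Lemma~\ref{lem:up}(a), the bounds $|\mathbf B_j|\le M/2-2\epsilon M$ and $|\mathbf Q_j|\le p_1K/2$ fail at a given node and time with probability smaller than any power of $1/S$.

To absorb the segment mean, let $Z_j$ be $\overline{W_j}$ reflected in $[-\epsilon M,\epsilon M]$. Its two regulators grow at the total mean rate $\sigma^2/(2\epsilon ML)$~\cite{Har}. This is $O(\tau^{3/2}/S^2)$, which is negligible.

\emph{Step 3: Scheduled rates.} In frame $l\ge1$, the scheme carries out frame $l-1$ of the plan. It is therefore causal if $\vartheta=1$. Let $f^0_j$ be the average of $\mathbf F_j/p_1$ over frame $l-1$, with $f^0_J=0$. Let $d^0_j$ be the increment of $W^\circ_j-\mathbf B_j$ over that frame, divided by $p_1T_0$. Put
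\begin{gather*}
D^0_j=p_2(f^0_j)^2,\qquad \beta=(1+8\epsilon)^2p_2\Omega_0^2/p_1^3,\\
d^1_j=-(D^0_j-\overline{D^0_j})/p_1,\qquad
f^1_{j,i}=\sum_{i'\le i}(d^1_{j,i'}-d^1_{j+1,i'}),
\end{gather*}
with $f^1_J=0$. The terms $d^1$ and $f^1$ spread the energy cost of the diversions evenly over the segment, while conserving data. With $f=f^0+f^1$ and $d=d^0+d^1-\beta$, schedule
\[
x'_{j,i}=\lambda+f_{j,i},\qquad x_{j,i}=\lambda+d_{j,i}-f_{j,i}.
\]
Since $f$ vanishes at the end of each segment, different segments do not interact. Since $\overline{d^0}=\overline{d^1}=0$, the scheduled throughput is $2\lambda-\beta$.

Lemma~\ref{lem:up}(b) gives
\begin{gather*}
\|f^0\|_q=O(\tau/S),\qquad\|d^1\|_q=O(\tau^2/S^2),\\
\|f^1\|_q=O(L\tau^2/S^2)=o(\tau/S).
\end{gather*}
The term $d^0$ is a combination, with bounded coefficients, of frame averages of white noise and of flow differences. So $\|d^0\|_q=O(\tau/S)$ and
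\[
\|d^0\|_2^2\le A(1/T_0+\tau/S^2)=o(\tau^2/S^2).
\]

Clip the scheduled rates to a small fixed interval around $\lambda$. This changes each rate by at most $A|x-\lambda|^3$, which is negligible. By Taylor's formula and the bounds above, the scheduled energy equals, up to a negligible error,
\[
\mu+p_1d_j+D^0_j=\mu+p_1d^0_j+(\overline{D^0_j}-p_1\beta).
\]
The positive part of the last bracket is negligible, by (\ref{eq:rms}) and Jensen's inequality over the frame.

\emph{Step 4: Reference levels.} Write $Z'(l)=(\mathbf B_j+Z_j)(lT_0)$. For a slot $t=(l+s)T_0$ with $0\le s\le1$, define
\begin{align*}
\tilde B_j(t)={}&M/2+(1-s)\big(Z'(l-1)+\Xi_j(l-1)\big)+sZ'(l)\\
&+\sum_{lT_0\le t'<t}(r_j(t')-\mu),\\
\tilde Q_j(t)={}&K/2+\big((1-s)\mathbf Q_j((l-1)T_0)+s\mathbf Q_j(lT_0)\big)/p_1 .
\end{align*}
These definitions agree at the frame boundaries. By (\ref{eq:plan}), $\tilde Q$ satisfies (\ref{eq:Q}) for the unclipped rates, with $w^Q=0$.

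The increment of $\tilde B_j$ is $r_j-\mu-p_1d^0_j$, apart from the regulators and the coupling error of Lemma~\ref{lem:couple}. The coupling error has mean $O(\sqrt\tau/T_0)=O(\tau^{7/4}/S^2)$ per slot, which is negligible.

By (\ref{eq:R}), a sum of $r-\mu$ over at most $T_0$ slots exceeds $\epsilon M/2$ in absolute value with probability at most $A\exp(-\tau^{5/4}/A)$. So $\tilde B$ and $\tilde Q$ leave $[0,M]$ and $[0,K]$ with probability smaller than any power of $1/S$. Their second moments are polynomial in $S$, so clipping them to these ranges adds a negligible error.

We now have reference levels within range that satisfy
\begin{align*}
\tilde B(t+1)&\le\tilde B(t)+r-e+\varepsilon^B,\\
\tilde Q(t+1)&\le\tilde Q(t)+\mathrm{in}-\mathrm{out}+\varepsilon^Q .
\end{align*}
Here $e$, $\mathrm{in}$ and $\mathrm{out}$ are the scheduled energy, inflow and outflow, and $\varepsilon^B,\varepsilon^Q\ge0$ are negligible.

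\emph{Step 5: The actual scheme.} In each slot, process the layers in order. Each node multiplies its two scheduled rates by the largest factor in $[0,1]$ that its energy and data allow. It discards only what overflows.

Let $s^B=(e-B-r)^+$ be its energy shortfall. The actual battery satisfies $B(t+1)\ge\min\{M,(B+r-e)^+\}$. Considering the cases $s^B>0$ and $s^B=0$ separately gives
\[
s^B+(\tilde B-B)^+(t+1)\le(\tilde B-B)^+(t)+\varepsilon^B .
\]
So the long-run mean of $s^B$ is at most that of $\varepsilon^B$. The same argument bounds the mean data shortfall $s^Q$ by the mean of $\varepsilon^Q$ plus the mean amount withheld by the previous layer.

Since $P(cx)\le cP(x)$ for $0\le c\le1$, a node withholds at most $s^Q+As^B$ bits. By induction over the $J$ layers, the amount withheld from the sinks is negligible. The gap is thus at most
\[
\beta+o(\tau^2/S^2)=\big((1+8\epsilon)^2+o(1)\big)\vartheta^2G(S').
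\]
Letting $\epsilon\downarrow0$ proves both upper bounds.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

Take $\tau$, $T_0$ and $W$ as in Appendix~\ref{app:ach}, and consider a scheme with gap $\Delta$. We may assume that $\Delta\le G(S)$. Choose a constant $\epsilon_0>0$ such that
\[
D(x)\ge\tfrac12(1-\epsilon)p_2(x-\lambda)^2\quad\text{for }|x-\lambda|\le\epsilon_0 .
\]
By convexity, $|x-\lambda|\le AD(x)$ outside this interval. Let
\[
f_i=(x'_{1,i}-\lambda)\,\mathbf 1\{|x'_{1,i}-\lambda|\le\epsilon_0\}.
\]
By (\ref{eq:dY}), the increment of $Y_i$ over frame $l$ can be written as the increment of $W_{1,i}-W_{2,i}$ plus
\[
T_0\big(F_{i-1}(l)-F_i(l)-u'_i(l)\big).
\]
Here $F(l)$ is the frame average of $p_1f$. The term $u'(l)$ collects $u$, the truncated part of the flows and the coupling error. Lemmas~\ref{lem:budget} and~\ref{lem:couple} give $\limsup\av{|u'|}\le A\tau^2/S^2$. Also $\E u'^2\le A$, because $F$ is bounded and $Y$ changes by at most $S\le T_0$.

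Define a continuous process by $\mathbf Y(0)=Y(0)$ and
\[
d\mathbf Y_i=d(W_{1,i}-W_{2,i})+\big(F_{i-1}-F_i-u'_i\big)(l-1)\,dt
\]
during frame $l$, with no drift in frame $0$. During frame $l\ge1$, $\mathbf Y$ is a convex combination of $Y((l-1)T_0)$ and $Y(lT_0)$, plus Brownian increments over at most two frames. Its distance from the interval $[-M,M+p_1K]$ is therefore $O(\sqrt{T_0})=o(S)$ in $L^2$.

Suppose the scheme is causal. Then $\mathbf Y$ is adapted to the filtration that contains the scheme's private randomness, all completed frames, and $W$ up to the present time. By Lemma~\ref{lem:couple}, $W$ is a Brownian motion in this filtration.

Choose $L=m^N=(1+o(1))S^{1-2\epsilon}$ as in Step~1 of Appendix~\ref{app:ach}. Restrict attention to a uniformly random window of $L$ consecutive columns, so that window averages have the same means as network averages. Center $\mathbf Y$, divide it by $S/2$, and measure time in units of $S^2/(8\sigma^2)$. The noise becomes standard, and $F$ and $u'$ are multiplied by $S/(4\sigma^2)$.

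The rescaled $u'$ has mean absolute value $O(\tau^2/S)$, which is below $L^{-1-\epsilon}$. Its mean square is $O(S^2)$, which is below $L^4$. Lemma~\ref{lem:low} applies, and Jensen's inequality over frames gives
\[
\liminf\,p_1^2\av{f^2}\ge(1-A\epsilon-o(1))\frac{4v_0\vartheta^2\sigma^4\tau^2}{\pi^2S^2}
\]
with an absolute constant $A$. Since $p_2/p_1^3=|C''(\mu/2)|$, it follows that
\[
\liminf\av{D(x'_1)}\ge\tfrac12(1-A\epsilon-o(1))\,p_1\vartheta^2G(S).
\]

The map $(j,i)\mapsto(j,j-i)$ preserves the network and exchanges its two kinds of links. The same bound therefore holds for $\av{D(x_1)}$. Adding the two bounds and using Lemma~\ref{lem:budget} gives
\[
\Delta\ge(1-A\epsilon-o(1))\,\vartheta^2G(S).
\]
Letting $\epsilon\downarrow0$ completes the proof.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{SK} R. Srivastava and C. E. Koksal, ``Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage,'' \emph{IEEE/ACM Trans. Netw.}, vol. 21, 2013; arXiv:1009.0569.
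\bibitem{LS} M. Lifshits and E. Setterqvist, ``Energy of taut strings accompanying Wiener process,'' \emph{Stochastic Process. Appl.}, vol. 125, 2015.
\bibitem{TGT} D. Tse, R. Gallager, and J. Tsitsiklis, ``Optimal buffer control for variable-rate lossy compression,'' in \emph{Proc. Allerton Conf.}, 1993.
\bibitem{SO} D. Shaviv and A. \"Ozg\"ur, ``Universally near optimal online power control for energy harvesting nodes,'' arXiv:1511.00353, 2015.
\bibitem{GD} D. G\"und\"uz and B. Devillers, ``Two-hop communication with energy harvesting,'' in \emph{Proc. IEEE CAMSAP}, 2011.
\bibitem{GGT} M. Gatzianas, L. Georgiadis, and L. Tassiulas, ``Control of wireless networks with rechargeable batteries,'' \emph{IEEE Trans. Wireless Commun.}, vol. 9, 2010.
\bibitem{HN} L. Huang and M. J. Neely, ``Utility optimal scheduling in energy-harvesting networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 21, 2013.
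\bibitem{KMTZ} Y. Kanoria, A. Montanari, D. Tse, and B. Zhang, ``Distributed storage for intermittent energy sources: Control design and performance limits,'' arXiv:1110.4441, 2011.
\bibitem{Kan} Y. Kanoria, ``Near-clairvoyant dynamic two-sided matching on the line,'' arXiv:2611.39087, 2026.
\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol. 4, 1984.
\bibitem{Shor} P. W. Shor, ``How to pack better than best fit: Tight bounds for average-case on-line bin packing,'' in \emph{Proc. IEEE FOCS}, 1991.
\bibitem{Tal} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{AST} L. Ambrosio, F. Stra, and D. Trevisan, ``A PDE approach to a 2-dimensional matching problem,'' \emph{Probab. Theory Related Fields}, vol. 173, 2019.
\bibitem{OPW} F. Otto, M. Palmieri, and C. Wagner, ``On minimizing curves in a Brownian potential,'' arXiv:2503.12471, 2025.
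\bibitem{BB} J. Backhoff-Veraguas and M. Beiglb\"ock, ``The most exciting game,'' \emph{Electron. Commun. Probab.}, vol. 29, 2024.
\bibitem{Nag} S. V. Nagaev, ``More exact statement of limit theorems for homogeneous Markov chains,'' \emph{Theory Probab. Appl.}, vol. 6, 1961.
\bibitem{Har} J. M. Harrison, \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.
\end{thebibliography}

\end{document}
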